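# FORCED CONTRACTION IN SECANT APPROXIMATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-segment secant method minimizes a separable convex function by interpolating each term on an interval about the current point. We ask how fast the intervals may shrink if their common width is prescribed in advance. If the width decreases to zero at every iteration, convergence for all objectives holds exactly when the widths have infinite sum, already for four variables and one equation. Thus no constant contraction factor is adequate. If widths may be repeated, geometric contraction is possible for totally unimodular constraints with integer data, provided that the iterates are kept on the grid. For networks with n arcs and unit bounds, the best average contraction factor in the worst case is $1-2^{-\Theta(n)}$. The positive result rests on a bound that does not involve the objective: integer steepest descent over unit boxes, started at distance R from an integer optimum, ends within $e^{2n}R$ steps. Exponentially many steps can be needed on planar networks even when R is bounded.

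## 1. Introduction

We study prescribed contraction rules for programs of the form

$$\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad x\in S\equiv C\cap[\ell,u]. \tag{1.1}$$

Here C is closed and convex, $\ell<u$, S is non-empty, and each $f_i$ is continuous and convex on $[\ell_i,u_i]$. The optimal value is $z^{**}$, and $W\equiv\max_i(u_i-\ell_i)$. Distances are measured in the maximum norm.

For $x\in S$ and $h>0$, let $\hat f_i$ be the piecewise-linear interpolant of $f_i$ at the points
$$\max\{\ell_i,x_i-h\},\qquad x_i,\qquad \min\{u_i,x_i+h\}.$$
Let $P(x,h)$ be the problem of minimizing $\hat f=\sum\hat f_i$ over the points of S within distance h of x. This is the fixed-step subproblem of [Kao and Meyer (1979)], with the variables scaled so that their steps agree.

On the feasible set of $P(x,h)$ we have $f\le\hat f$, with equality at x. Hence solving $P(x,h)$ never increases f, and an optimal solution x of (1.1) solves every $P(x,h)$.

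A *schedule* is a non-increasing sequence of positive numbers $h_0,h_1,\ldots$ tending to 0. Its tails are $s_k\equiv\sum_{j\ge k}h_j$.

**Algorithm 1** (forced contraction)

(a) Let $x^0\in S$ and the numbers $h_k$ be given.

(b) For $k=0,1,\ldots$, let $x^{k+1}$ be an optimal solution of $P(x^k,h_k)$.

Any sequence so generated is a *run*. A schedule *fails* on S from $x^0$ if there is an objective for which no run satisfies $f(x^k)\to z^{**}$. Failure in this sense cannot be repaired by a tie-breaking rule.

Section 2 describes the origin of the question. Section 3 treats strictly decreasing schedules, and Section 4 shows what is gained by repeating widths. Section 5 bounds the possible gain. The network used there is constructed in the Appendix.

## 2. Earlier Contraction Rules

The heuristic of [Dantzig, et al (1958)] at least halves each interval at every iteration, and it can miss the optimal value; see [Meyer (1983)]. [Kao and Meyer (1979)] attribute this to overly fast shrinking, and obtain convergence by searching over the width. Algorithm 1 isolates the feature they criticize, although it does not reproduce every detail of the 1958 rule. Their diagnosis raises two questions:

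(1) Would a factor closer to 1 than ½ suffice?

(2) If not, how fast can a convergent schedule be?

Other convergent methods avoid these questions. The two-segment methods of [Meyer (1977), (1979)] iterate until a grid problem has been solved. The scaling method of [Hochbaum and Shanthikumar (1990)] uses many segments per variable at each scale. The polynomial method of [Chubanov (2016)] is also adaptive.

Question (2) is tied to the number of iterations needed at one fixed width. For steepest descent on $L^\natural$-convex functions, this number is of the order of the initial distance R to a minimizer, whatever the dimension ([Kolmogorov and Shioura (2009)], [Murota and Shioura (2014)]). For successive minimization over Euclidean unit balls, it is at most of the order of the squared Euclidean distance [Gruntkowska, et al (2025)].

Minimization over boxes is the boxstep method of [Marsten, et al (1975)]. We know of no earlier bound for it on network flows in terms of n and R alone. We prove such a bound, and show that every such bound is exponential in n.

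## 3. Contraction at Every Iteration

The first result combines the error estimate of [Kao and Meyer (1979)] with the usual argument for open-loop step sizes [Dunn and Harshbarger (1978)]. Our interest is in its converse.

**Theorem 3.1:** If a schedule has $\sum h_k=\infty$, then $f(x^k)\to z^{**}$ for every problem (1.1) and every run.

**Proof:** Let $\omega$ be the sum of the moduli of continuity of the $f_i$, and let $x^*$ be optimal. Extend each $\hat f_i$ by prolonging its end segments. The extension is convex and lies below $f_i$ outside the interpolation interval, so $\hat f(x^*)\le z^{**}+\omega(h_k)$.

When $\lambda=h_k/W\le1$, the point $x^k+\lambda(x^*-x^k)$ is feasible for $P(x^k,h_k)$. Hence
$$f(x^{k+1})\le f(x^k)-\frac{h_k}{W}\left[f(x^k)-z^{**}-\omega(h_k)\right].$$
If the non-increasing sequence $f(x^k)$ had a limit above $z^{**}$, summation would give $f(x^k)\to-\infty$. ▲

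**Theorem 3.2:** Let $S=\{x\in[-1,1]^4: x_1+x_2+x_3+x_4=0\}$. Every summable schedule that is eventually strictly decreasing fails on S from 0.

**Proof:** Choose $p\ge1$ with $s_p<1$ and $h_{p-1}>h_p>h_{p+1}>\cdots$. Put
$$a_p=0,\qquad a_{k+1}=a_k+(-1)^{k-p}h_k .$$
Each $a_{k+2}$ lies strictly between $a_k$ and $a_{k+1}$. In particular, $a_k\ge\beta\equiv h_p-h_{p+1}$ for $k>p$. Choose $K>p$ with $s_K<\beta$.

Let $J_k$ be the convex hull of $a_k,\ldots,a_K$, so that $a_k\notin J_{k+1}$ for $k<K$. Define
$$\varphi(t)=\sum_{k=p}^K c_k\operatorname{dist}(t,J_k),\qquad f(x)=\varphi(x_1)+\varphi(x_2)+|x_3|+2|x_4|.$$
The difference $\varphi(a_k)-\varphi(a_{k+1})$ does not involve $c_p,\ldots,c_k$, and its coefficient on $c_{k+1}$ is positive. We may therefore choose $c_K,\ldots,c_{p+1}>0$, in that order, so that
$$\varphi(a_k)-\varphi(a_{k+1})\ge3h_k\qquad(p\le k<K). \tag{3.1}$$
The points $\pm\min\{1,h_{p-1}\}$ lie outside $J_p=[0,h_p]$. Choose $c_p>0$ so that $\varphi$ exceeds $\varphi(0)$ at both. For $k<p$, every term of the objective of $P(0,h_k)$ then has its unique minimum at 0. Thus $x^p=0$.

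We claim that $x^k=(a_k,a_k,-a_k,-a_k)$ for $p\le k\le K$. Suppose this holds for some $k<K$, and let $\sigma=(-1)^{k-p}$. The bounds $\pm1$ play no part, since $s_p<1$. Every feasible step has the form
$$\sigma\,(h_k-\xi_1,\ h_k-\xi_2,\ -h_k+\xi_3,\ -h_k+\xi_4),\qquad \xi\ge0,\quad \xi_1+\xi_2=\xi_3+\xi_4 .$$
By (3.1) and convexity, its value in $P(x^k,h_k)$ exceeds that of $\xi=0$ by at least $3(\xi_1+\xi_2)-2(\xi_3+\xi_4)$. So $\xi=0$ is the only optimal solution, which proves the claim.

The run converges to a point $\bar x$ interior to $[-1,1]^4$, with $\bar x_4\le-a_K+s_K<0$. Raising $\bar x_4$ slightly and lowering $\bar x_3$ equally decreases f. Hence $f(\bar x)>z^{**}$. ▲

Question (1) therefore has a negative answer, and even $h_k=(k+1)^{-1.01}$ fails. Each reduction of the width, however slight, gives the first two variables a reason to reverse direction. Their motion uses up the whole step allowed to the other two, which never get to correct their own error.

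## 4. Contraction with Pauses

In this section we assume that
$$C=\{x:Ax=b\},\quad A\text{ is totally unimodular},\quad b,\ \ell,\ u,\ x^0\text{ are integer}. \tag{4.1}$$

Two standard consequences will be used.

First, interpolating f at integer points gives a problem with an integer optimal solution [Meyer (1977)]. By scaling, if $1/h$ is an integer and $x\in S\cap h\mathbb Z^n$, then $P(x,h)$ has an optimal solution in $h\mathbb Z^n$. Any basic optimal solution of the linear program with one variable per segment gives one. A run that always selects a solution in $h_k\mathbb Z^n$ is a *grid run*.

Second, every $z\in\ker A$ has a *conformal decomposition* $z=\sum\mu_jd^j$ with at most n terms [Rockafellar (1984)]. Here $\mu_j>0$, $d^j\in\ker A\cap\{0,\pm1\}^n$, and each non-zero entry of $d^j$ has the sign of the corresponding entry of z. If $z\in h\mathbb Z^n$, the $\mu_j$ may be taken in $h\mathbb Z$.

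**Theorem 4.1:** Assume (4.1), and consider a grid run with all $h_k=1$. Suppose that a minimizer $x^*$ of f on $S\cap\mathbb Z^n$ lies within distance R of $x^0$, where R is a positive integer. Then $x^K$ minimizes f on $S\cap\mathbb Z^n$ for some $K\le(e^{2n}-1)R$.

**Proof:** Replace each $f_i$ by its interpolant at the integers, which changes none of the subproblems. Now $x^*$ is optimal over all of S. Linear programming duality gives a vector y in the row space of A such that, whenever $x_i^*+t\in[\ell_i,u_i]$,
$$F_i(t)\equiv f_i(x_i^*+t)-f_i(x_i^*)-y_it\ge0 .$$
On S we have $f(x)-f(x^*)=\sum F_i(x_i-x_i^*)$. For each of the 2n pairs $\sigma=(i,\pm)$, set
$$p_\sigma(t)=F_i(\pm t)-F_i(\pm(t-1)),\qquad t=1,2,\ldots,$$
with value $+\infty$ beyond the bounds. Each $p_\sigma$ is non-negative and non-decreasing.

Let $g_k=f(x^k)-f(x^{k+1})$. Suppose that $x_i^k-x_i^*=\pm t$ with $t\ge1$. Some vector d in a conformal decomposition of $x^k-x^*$ has $d_i\ne0$. The point $x^k-d$ is feasible for $P(x^k,1)$, and moving to it increases no term $F_j$. Therefore
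$$p_{(i,\pm)}(t)\le g_k . \tag{4.2}$$
In particular, $g_k>0$ unless $x^k$ is optimal. Since $S\cap\mathbb Z^n$ is finite, there is a first optimal iterate $x^K$.

For $\gamma>0$, let $N(\gamma)$ be the first index k with $g_k\le\gamma$, and put $r(\gamma)=R+N(\gamma)$. The function r is non-increasing, and $x^{N(\gamma)}$ is within distance $r(\gamma)$ of $x^*$. Write $[p]_\gamma=p$ if $p\le\gamma$, and $[p]_\gamma=0$ otherwise. Applying (4.2) at the index $N(\gamma)$ gives
$$\sum_{k<K}[g_k]_\gamma\ \le\ f(x^{N(\gamma)})-f(x^*)\ \le\ \sum_\sigma\sum_{t=1}^{r(\gamma)}[p_\sigma(t)]_\gamma . \tag{4.3}$$

Divide (4.3) by $\gamma^2r(\gamma)$ and integrate over $\gamma>0$. For $\gamma\ge g_k$ we have $r(\gamma)\le R+k$. The left side therefore yields at least
$$\sum_{k<K}\frac{g_k}{R+k}\int_{g_k}^\infty\frac{d\gamma}{\gamma^2}=\sum_{k<K}\frac1{R+k}\ \ge\ \ln\Big(1+\frac KR\Big).$$
On the right side, the pair $\sigma$ yields
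$$\int_0^1\int_0^\infty[\pi_\theta(\gamma)]_\gamma\,\frac{d\gamma}{\gamma^2}\,d\theta,\qquad \pi_\theta(\gamma)\equiv p_\sigma(\lceil\theta r(\gamma)\rceil).$$

Fix $\theta\in(0,1]$. Since $\pi_\theta$ is non-increasing, the set where $\pi_\theta(\gamma)\le\gamma$ is either empty or a half-line with some endpoint $\gamma^*\ge0$. In the latter case, $\gamma^*<\gamma'<\gamma$ implies $\pi_\theta(\gamma)\le\pi_\theta(\gamma')\le\gamma'$. So $\pi_\theta\le\gamma^*$ on $(\gamma^*,\infty)$, and the inner integral is at most 1.

Summing over $\sigma$ gives $\ln(1+K/R)\le2n$. ▲

The next lemma is a form of the proximity theorem of [Hochbaum and Shanthikumar (1990)].

**Lemma 4.1:** Assume (4.1), let $1/h$ be an integer, and let x minimize f on $S\cap h\mathbb Z^n$. Then x is within $nh$ of a minimizer on S, and within $nh/2$ of a minimizer on $S\cap\frac h2\mathbb Z^n$.

**Proof:** In either case take a minimizer y nearest to x in the 1-norm, and decompose $y-x=\sum\mu_jd^j$ conformally. If some $\mu_j\ge h$, convexity of each $f_i$ gives
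$$f(x+hd^j)+f(y-hd^j)\le f(x)+f(y).$$
Since $f(x+hd^j)\ge f(x)$, the point $y-hd^j$ would be a nearer minimizer. Thus every $\mu_j<h$, which in the second case means $\mu_j\le h/2$. ▲

**Theorem 4.2:** Assume (4.1). Let the schedule consist of the value 1, repeated at least $We^{2n}$ times, followed by the values $\frac12,\frac14,\ldots$, each repeated at least $ne^{2n}$ times. Then $f(x^k)\to z^{**}$ for every objective and every grid run. The last iterate computed with $h_k=2^{-j}$ is within $n2^{-j}$ of an optimal solution.

**Proof:** We show that this iterate minimizes f on $S\cap2^{-j}\mathbb Z^n$. For $j=0$, use Theorem 4.1 with $R=W$. For the induction step, Lemma 4.1 allows Theorem 4.1 to be applied, after scaling, with $R=n$. The conclusions follow from Lemma 4.1, the continuity of f, and the monotonicity of $f(x^k)$. ▲

On the set of Theorem 3.2, a schedule that decays geometrically with pauses thus succeeds where the far slower schedule $(k+1)^{-1.01}$ fails.

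## 5. Limits on the Rate of Contraction

The exponential factor in Section 4 cannot be removed by a better analysis or a better schedule.

**Theorem 5.1:** For each $m\ge1$ there is a planar network with $n=22m+1203$ arcs having the following properties. Let C be its space of circulations, and let $Q=200(31/30)^m$.

(a) If a schedule does not fail on $C\cap[-1,1]^n$ from 0, then $s_{k+1}\ge Qh_k$ for all large k. Consequently $\limsup h_k^{1/k}\ge1-1/Q$.

(b) There are integer bounds, and a piecewise-linear objective with integer breakpoints, such that all optimal solutions are within distance 1200 of 0, yet every run from 0 with all $h_k=1$ needs at least Q steps to reach one.

**Proof:** See Appendix. ▲

The network is a chain of m identical stages. While the flow into a stage rises at full speed, the flow out of it does too, and the stage also stores a surplus on seven arcs. The surplus keeps the outflow rising for a further thirtieth of the elapsed time, whatever the inflow then does. These extensions compound along the chain.

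The reversal of flow inside a stage is of the kind found in [Braess (1968)]. The idea of cascading an overshoot was suggested by passive circuits with gain above one [Epstein (1951)]. Recursive bad networks for other flow algorithms go back to [Zadeh (1973)].

**Corollary 5.1:** Let $\rho_n$ be the infimum of $\limsup h_k^{1/k}$ over the schedules that do not fail from 0 on $C\cap[-1,1]^n$ for any circulation space C of an n-arc network. Then $1-\rho_n=2^{-\Theta(n)}$.

**Proof:** Theorem 4.2 gives $\rho_n\le2^{-1/T}\le1-1/(2T)$ with $T=\lceil ne^{2n}\rceil$. For the other bound, apply Theorem 5.1(a) with the largest admissible m, adding at most 21 loops of zero cost. ▲

With a curved constraint, geometric contraction can be impossible even in two variables.

**Theorem 5.2:** If a schedule does not fail on $\{x\in[-1,1]^2:x_2\ge x_1^2\}$ from 0, then $\liminf ks_k\ge1$.

**Proof:** We may assume summability. Fix k with $h_k<1$, and let $0<\eta<h_k$. Take
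$$f(x)=-x_1+M\max\{0,x_2-\eta\},\qquad \mu=M(1-\eta/h_k).$$
For large M we have $1/\mu\le\eta$, and the only optimal solution is $(\sqrt\eta,\eta)$.

Suppose that $i\le k$ and $x_2^i\le\eta$. Then $\hat f_2$ vanishes to the left of $x_2^i$ and has slope at least $\mu$ to its right. Hence $\mu(x_2^{i+1}-x_2^i)\le x_1^{i+1}-x_1^i$. By induction, $\mu x_2^i\le x_1^i\le1$ for all $i\le k+1$, so $|x_1^{k+1}|\le\mu^{-1/2}$.

Convergence now requires $s_{k+1}\ge\sqrt\eta-\mu^{-1/2}$. Letting $M\to\infty$ and then $\eta\uparrow h_k$ gives $h_k\le s_{k+1}^2$. Thus $1/s_{k+1}-1/s_k\le1$ for all large k. ▲

## 6. Directions for Further Research

Theorem 4.2 needs the iterates to stay on a grid. We do not know whether every polytope admits a convergent schedule with geometric decay. The constants in the two exponents of Corollary 5.1 are far apart, and no attempt was made to optimize them.

Series-parallel networks may admit a polynomial bound in Theorem 4.1, since the construction below relies on flow reversal across a bridge. Finally, the objectives that defeat a schedule are built from that schedule, so the results leave open what randomized widths can achieve.

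## Appendix

We describe the network, then a plan for its flows, and then costs that force Algorithm 1 to follow the plan.

**The network.** There is a hub H. Stage 0 has one node $O_0$, 400 triples of parallel *starter* arcs from H to $O_0$, and three *links* from $O_0$ to $I_1$.

For $1\le j\le m$, stage j has nodes $I_j,X_j,Y_j,O_j$ and the 22 arcs of Table 1. Its links go from $O_j$ to $I_{j+1}$, where $I_{m+1}\equiv H$. Deleting H leaves an outerplanar graph, so the network is planar.

| Arc | Copies | c | Period 1 | Period 2 | Period (3,i), i = 1,…,7 |
|---|---|---|---|---|---|
| I→O | 3 | 29 | 0; 28 | 0; 28 | +1; 30 |
| I→X | 3 | 1 | +1; 4 | +1; 2 | 0; 28 |
| X→O | 2 | 1 | +1; 24 | +1; 26 | +1; 2 |
| X→Y | 1 | 21 | +1; 22 | 0; 24 | −1; 20 |
| X→Y | 1 | 23 | 0; 22 | +1; 24 | −1; 20 |
| Y→O | 1 | 1 | +1; 2 | +1; 2 | −1; −18 |
| H→Y | 1 | 1 | 0; −4 | 0; −4 | +1; 16−2i |
| O→H, *store* l = 1,…,7 | 1 each | 2l+1 | 0; 2 | 0; 2 | +1 if l = i, else 0; 2i+2 |
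| link | 3 | 1 | +1; 2 | +1; 2 | +1; 2i+2 |

Table 1. One stage. Each entry under a period gives a planned rate, followed by a tension τ.

In every period the rates conserve flow at I, X, Y and O when the inflow to I rises at rate 3. If the links are regarded as ending at H, each τ is the potential at the tail minus that at the head. The potentials of $(I,X,Y,O,H)$ for the three columns are
$$(28,24,2,0,-2),\qquad(28,26,2,0,-2),\qquad(30,2,-18,0,-2i-2).$$

**The plan.** Let $\eta>0$. Let $G\subset[0,\infty)$ be a closed set that contains 0 and meets every interval $(t,t+\eta]$ with $t\ge0$. Write $\langle t\rangle$ for the largest element of G not exceeding t, so that $t-\eta<\langle t\rangle\le t$. All planned flows are 0 at time 0.

For stage 0, put $\theta_0=0$ and $\theta_i=\langle\theta_{i-1}+\eta\rangle$. Then $\theta_{i+1}>\theta_{i-1}+\eta$, so $D_0\equiv\theta_{400}\ge200\eta$. During $[\theta_{i-1},\theta_i]$, the i-th triple and the links rise at rate 1, and the other starters rest.

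The i-th triple has $c=c_i\equiv2i-803$, and the links of stage 0 have $c=1$. In the i-th period, all starters have tension $c_i+1$ and the links have tension $-(c_i+1)$. These are again potential differences.

For stage $j\ge1$, write $D=D_{j-1}$. Its nine periods partition $[0,D]$ and end at the times
$$\langle 8D/23\rangle,\quad\langle16D/23\rangle,\quad\langle17D/23\rangle,\quad\ldots,\quad\langle23D/23\rangle=D .$$
Put $D_j=\langle24D/23-\eta\rangle$. Since $\eta\le D/200$,
$$D_j\ge\Big(\frac{24}{23}-\frac1{100}\Big)D\ge\frac{31}{30}D,\qquad\text{and so}\qquad D_m\ge Q\eta. \tag{A.1}$$

Periods 1 and 2 each last more than $8D/23-\eta$. The other seven together last less than $7D/23+\eta$. Hence all planned flows are non-negative. At time D each store holds more than $D/23-\eta\ge D_j-D$.

The ends of all periods and the numbers $D_j$ are called *switching times*. They belong to G.

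**The costs.** An arc of stage j has cost $10^{-4j}\psi$, where
$$\psi(t)=ct+M\operatorname{dist}(t,[0,\kappa]).$$
For links, $\kappa=\infty$. For other arcs, $\kappa$ is the largest planned flow. Starters have $M=M_0$, a number greater than 801 to be chosen later. All other arcs have $M=40$, so their functions ψ have Lipschitz constant at most 69 and increase strictly on moving away from 0.

A circulation is *on plan at time t* if the following hold.

(i) If $t\le D_0$, stage 0 has its planned flows.

(ii) If $j\ge1$ and $t\le D_{j-1}$, stage j has its planned flows.

(iii) If $j\ge1$ and $D_{j-1}\le t\le D_j$, every store of stage j holds at least $D_j-t$.

At $t=D_{j-1}$, condition (ii) for stage j implies (iii) for that stage.

**Lemma A.1:** Let x be on plan at time t. Suppose that $t+h\le D_m$, that $(t,t+h)$ contains no switching time, and that the box of radius h about x lies in $[\ell,u]$. Then every optimal solution of $P(x,h)$ is on plan at time $t+h$ and differs from x.

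**Proof:** Let $x+\Delta$ be optimal. Write $3h-\xi_j$ for the sum of Δ over the links of stage j, so that $\xi_j\ge0$.

*Step 1: rerouting.* We claim that Δ can be altered on the stages after j, within $[-h,h]$, so as to carry 3h from $I_{j+1}$ to H, at an added cost of at most $\frac1210^{-4j}\xi_j$.

For $j=m$ there is nothing to do. Otherwise, one step that carries 3h puts h on the three arcs I→O and on three stores of stage $j+1$, and 0 elsewhere. Its difference from Δ on the later stages is a flow of value $\xi_j$ from $I_{j+1}$ to H. Decompose this flow conformally into paths and cycles, and add only the paths to Δ.

Every entry stays in $[-h,h]$ and changes by at most $\xi_j$. The claim follows from $22\cdot69\sum_{i\ge1}10^{-4i}<\frac12$.

*Step 2: if $j\ge1$ and $D_{j-1}\le t<D_j$, then $\xi_j=0$.* The total step on the stores equals the step on the incoming links, plus that on H→Y, minus that on the outgoing links. It is thus at least $-7h+\xi_j$. So the seven stores can be lowered by a total of $\xi_j$ within the box, while the links are raised by the same total.

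By (iii), each store holds at least $D_j-t\ge h$, so the interpolant of its ψ has slopes at least 3. The slopes for the links are at most 1. After rerouting, $\hat f$ has fallen by at least $(3-1-\frac12)10^{-4j}\xi_j$. Optimality gives $\xi_j=0$.

*Step 3: suppose that $j=0$ and $t<D_0$, or that $j\ge1$, $t<D_{j-1}$ and $\xi_{j-1}=0$. Then stage j takes its planned step $\Delta^*$, and in particular $\xi_j=0$.*

Each arc of the stage is in one of the four situations below. The conditions on τ can be read from Table 1. For stage 0 they follow from $c_i\le-3$ and from $2\le|c_i-c_l|\le798$ for $i\ne l$.

| Planned motion | Slopes of the interpolant $\hat\psi$ | Tension |
|---|---|---|
| rising | at most c | τ ≥ c+1 |
| falling | at least c | τ ≤ c−1 |
| resting at 0 | c−M on the left, at least c on the right | c−M+1 ≤ τ ≤ c−1 |
| resting at κ | at most c on the left, c+M on the right | c+1 ≤ τ ≤ c+M−1 |

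In each situation, the arc a satisfies
$$\hat\psi_a(x_a+\Delta_a)-\hat\psi_a(x_a+\Delta_a^*)\ \ge\ \tau_a(\Delta_a-\Delta_a^*)+|\Delta_a-\Delta_a^*| .$$

With the links regarded as ending at H, the restriction of $\Delta-\Delta^*$ to the stage is a circulation. The terms involving τ therefore sum to zero.

Let $V=\sum_a|\Delta_a-\Delta_a^*|$, summed over the stage, and note that $\xi_j\le V$. Replacing Δ by $\Delta^*$ on the stage and rerouting gives a feasible step, and lowers $\hat f$ by at least $\frac1210^{-4j}V$. Hence $V=0$.

*Conclusion.* Let $j_0$ be the least index with $t<D_{j_0}$. Step 2, or Step 3 if $j_0=0$, gives $\xi_{j_0}=0$. Step 3 then applies in turn to $j_0+1,\ldots,m$. This proves (i) and (ii) at time $t+h$.

Condition (iii) persists because no flow changes by more than h. Where it first comes into force, it follows from (ii). Finally, $\xi_m=0$ shows that $\Delta\ne0$. ▲

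**Proof of Theorem 5.1(a):** Both assertions are immediate for a non-summable schedule, so assume summability. Take k with $h_k<h_{k-1}\le1$ and $s_k<1$, and let $h_k\le\eta<h_{k-1}$. Suppose that $s_k<Q\eta$. We show that the schedule fails.

Put $t_i=s_k-s_{k+i}$, and apply the construction with
$$G=\{t_0,t_1,\ldots\}\cup[s_k,\infty),\qquad M_0(1-\eta/h_{k-1})>801 .$$
Each starter has $\kappa\le\eta$, so every arc cost is positive wherever $|t|\ge h_{k-1}$. Thus 0 is the only optimal solution of each of the first k subproblems, and $x^k=0$ in every run.

By (A.1), $s_k<D_m$. Since $s_k<1$, the bounds $\pm1$ play no further part. Lemma A.1 now shows by induction that $x^{k+i}$ is on plan at time $t_i$.

The run converges to a point $\bar x$ interior to $[-1,1]^n$. Passing to the limit in (i)–(iii) shows that $\bar x$ is on plan at time $s_k$; if $s_k=D_{j-1}$, condition (iii) comes from (ii). For small h, Lemma A.1 then shows that $\bar x$ does not solve $P(\bar x,h)$. Hence $f(\bar x)>z^{**}$, and the schedule fails.

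A schedule that does not fail therefore has $s_k\ge Qh_{k-1}$ at every such k, as we see by letting $\eta\uparrow h_{k-1}$. Given any large i, apply this to the first $k>i$ with $h_k<h_i$. We obtain $s_{i+1}\ge s_k\ge Qh_i$.

It follows that $s_{i+1}\ge\frac{Q}{Q+1}s_i$ for all large i. This is impossible if $\limsup h_i^{1/i}<Q/(Q+1)$. ▲

**Proof of Theorem 5.1(b):** Take $G=\{0,1,2,\ldots\}$, $\eta=1$, $M_0=1000$, and bounds $\pm D_m$. All breakpoints are integers. By Lemma A.1, for every $k<D_m$ the iterate $x^k$ is on plan at time k and is not optimal. By (A.1), $D_m\ge Q$.

Let $x^*$ be optimal, and decompose it conformally into simple cycles. Each cycle either contains at most one starter, or consists of two starters with flows of opposite signs.

A small reduction along a cycle would lower f if the cycle contained no starter, or if it contained a starter with flow outside $[0,1]$. So every cycle contains a starter, and every starter carries at most one unit. The cycle weights therefore sum to at most 1200, which bounds every $|x^*_a|$. ▲
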